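# Communication Enabled Long-Run Optimality in Decentralized Teams: Lossy Links and Finite Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much communication a cooperative team needs for its long-run control problem to be well posed, and to be solvable with finite memory. The model is an arbitrary finite decentralized POMDP, with no ergodicity or observability assumption. For two agents, we prove that a single one-way link makes the finite-horizon and discounted values converge to the pathwise average value, whatever its alphabet and price, provided that it loses messages with probability strictly between 0 and 1. Both endpoints must be excluded: the limit can fail to exist with no link, and also with a perfectly reliable one. The theorem extends to any number of agents if all but one of them can reach everybody. We then prove that when the reward is observed, finite-state controllers that exchange arbitrarily few bits per step come arbitrarily close to the best long-run performance. When the reward is hidden, they may have to exchange nearly as many bits as one agent observes.

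**Keywords:** Decentralized POMDP, Costly communication, Common information, Average reward, Uniform value, Finite-state controller.

## 1. Introduction

Sensor networks, robot teams and other decentralized systems often operate with no known terminal time. Planning and learning for them rest on two premises. The first is that there is an optimal long-run reward, which one policy nearly attains over all long horizons. This is the benchmark in average-reward regret. The second is that the agents can approach it without storing their entire histories.

For a single agent both premises hold. Blackwell (1962) established them for Markov decision processes (MDPs). For partially observable MDPs (POMDPs), Rosenberg et al. (2002) proved that the long-run value exists, Venel and Ziliotto (2016) obtained a pathwise version, and Chatterjee et al. (2022) showed that finite memory suffices. With two opposing players and a hidden state, the limit may not exist (Ziliotto, 2016).

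For decentralized POMDPs (Dec-POMDPs), finite-state controllers are near-optimal at a fixed discount factor (Bernstein et al., 2009). The common information (CI) approach of Nayyar et al. (2013) turns the team into a single coordinator. However, the coordinator faces a finite POMDP only if the private information stays bounded, so the single-agent theorems do not transfer in general.

Kao et al. study a two-agent matching problem with an observed reward, in which an informed agent may pay to announce the state. Rewards and announcements make the state CI, after which the past can be dropped. They note that in more general models the relevant history may grow without bound, and they suggest that communication could limit what the agents must retain. We take up that suggestion for arbitrary Dec-POMDPs, where nobody need know the state.

Other work on priced communication concerns finite-horizon or discounted problems (Goldman and Zilberstein, 2004; Sudhakara et al., 2021; Liu et al., 2026). For imperfect links, Planchon et al. (2026) obtain time-invariant discounted policies when the agents remain synchronized. Our links cannot be expected to keep the agents synchronized. They may be far too narrow to carry the observations, and unacknowledged lossy messages do not create common knowledge (Halpern and Moses, 1990).

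We borrow several ideas. The use of invariant measures and the ergodic theorem follows Venel and Ziliotto (2016). Replacing a continuation policy by one of finitely many representatives follows Chatterjee et al. (2022). Waiting until a shared label fits is a form of rejection sampling (Harsha et al., 2010). Our first counterexample adapts the way Feige and Shamir (1992) store a tape with two provers, using polynomial checks in the style of Rabin and Ben-Or (1989). Our second exploits the gap between zero-error coding with side information (Witsenhausen, 1976) and streaming Slepian–Wolf coding (Draper et al., 2014).

**Main Contributions:** We prove that lossy links guarantee a long-run value in every finite Dec-POMDP in which all but one of the agents can reach everybody (Theorem 4). For two agents, one additional reliable signal, sent once, is enough to match the best performance over long horizons (Theorem 5). If the reward is observed, any positive rate of communication allows finite memory (Theorem 7). We also show that the hypotheses are needed. The value can fail to exist when the link is absent or reliable, even if one agent sees the state (Theorem 8). With a hidden reward, finite memory can require nearly the full observation rate of one agent (Theorem 10).

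## 2. Problem Formulation

**The Dec-POMDP Model:** There are $m\ge2$ agents A1, …, A$m$. The state space $\mathcal S$ and all observation and action spaces are finite, and the model is known. The initial state has a given law. The joint observation $O_t$ is drawn from a kernel given $S_t$. The joint action $A_t$ earns $r(S_t,A_t)\in[0,1]$, and $S_{t+1}$ is drawn from a kernel given $(S_t,A_t)$. Observations that depend on the previous transition are covered by enlarging the state. We say that the reward is *observed* if, on every transition, $r(S_t,A_t)$ is a fixed function of $(O_t,A_t,O_{t+1})$. This holds whenever at least one agent is told the reward.

**The Links:** A set $E$ of directed links has a finite nonempty alphabet $\mathcal M$, a price $c\ge0$ and a delivery probability $\rho$. Each time step has two sub-steps.

- First, each agent receives its observation. On each outgoing link it then sends a message or stays silent. Every link is independently up with probability $\rho$. A message on a link that is down is lost. The receiver cannot tell a loss from silence, and the sender gets no acknowledgment.
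- Second, the agents act. The net reward $R_t$ is $r(S_t,A_t)$ minus $c$ times the number of messages sent.

An agent's *record* of a step is its observation together with the messages it received. Its policy is a deterministic function of what it has seen so far. All our objectives are expectations, so randomization, even if shared, does not increase their optimal values.

**The Values:** For a joint policy $g$, call $\mathbb E_g[\liminf_T\frac1T\sum_{t\le T}R_t]$ its *long-run reward*, and let $v_\infty$ be the supremum over $g$. Define

$$v_T=\max_g\mathbb E_g\Big[\frac1T\sum_{t=1}^TR_t\Big],\qquad v_\lambda=\max_g\mathbb E_g\Big[(1-\lambda)\sum_{t\ge1}\lambda^{t-1}R_t\Big],$$

$$v^+=\max\Big\{\limsup_{T\to\infty}v_T,\ \limsup_{\lambda\uparrow1}v_\lambda\Big\}.$$

The problem *has a long-run value* if $v_\infty=v^+$. By Fatou's lemma and Abel's inequality, $v_\infty$ is at most the lower limits of $v_T$ and $v_\lambda$. So in this case both converge to $v_\infty$, and for each $\epsilon>0$ one policy is $\epsilon$-optimal for all large $T$ and all $\lambda$ near 1.

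**Finite-State Teams:** To study memory, we add a reliable broadcast *side channel* and count the bits written on it. The agents may use it in each step, right after receiving their observations. Who writes next, and when the exchange ends, must be determined by the time and the bits written so far. Thus silence carries no free information, and the entropy of the transcript is at most its expected length.

A team is *finite-state* if each agent has a finite memory, and its decisions and next memory are fixed functions of its memory and of what it sees in the current step. The team's *reward* and *rate* are the limits of the expected averages of $R_t$ and of the number of side-channel bits. These limits exist because the system is a finite Markov chain. The benchmark $v^+$ always refers to the problem without the side channel.

**Solution Approach:** Policies that are optimal for longer and longer horizons have a stationary limit. The team can imitate this limit for any finite time, but it may be unable to enter it. In Section 3 the agents use lossy links to enter it together. In Section 4 they restart repeatedly, which lets them forget. Section 5 gives the counterexamples.

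## 3. Stochastic Control Viewpoint: Structural Results and the Long-Run Value

**Notation:** In Sections 3 and 4 we rescale $R_t$ affinely to lie in $[0,1]$. Let $\Sigma^i$ be the set of policies of agent $i$, and let $\Sigma=\prod_i\Sigma^i$. These are countable products of finite sets, hence compact and metrizable. The *$k$-prefix* $g|_k$ is the restriction of a policy to the first $k$ steps. A *cylinder* is the set of joint policies with a given $k$-prefix, and it is both open and closed. We write $\|\mu-\nu\|$ for the total variation distance.

### 3.1. The Chain of Continuation Policies

Let $g^i_t$ be the policy that remains to agent $i$ after its first $t-1$ records. Agent $i$ knows $g^i_t$. The pair $X_t=(S_t,g_t)$ is a Markov chain on $\mathcal S\times\Sigma$, whose kernel we denote by $Q$.

A step has finitely many outcomes. For each outcome, the probability and the successor depend continuously on $X_t$. Hence $Q$ is *Feller*, meaning that it preserves continuous functions. The expected one-step reward $\bar r(x)$ is also continuous. Let $J(x)$ be the long-run reward from $X_1=x$. It is a Borel function, and $QJ=J$.

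**Lemma 1** *There is a $Q$-invariant law $\mu$ with the following properties.*

*(a) It is a weak limit of laws $\mu_n$, each the law of $X_\tau$ under some policy, where $\tau$ is an independent finite random time.*

*(b) $\int J\,d\mu=v^+$. For the chain started from $\mu$, almost surely $J(X_t)$ is constant in $t$ and the average reward converges to it.*

**Proof** Take optimal policies along horizons or discount factors whose values tend to $v^+$. Let $\tau$ be uniform on $\{1,\dots,T\}$, or let $\mathbb P(\tau=t)=(1-\lambda)\lambda^{t-1}$, respectively. Then $\int\bar r\,d\mu_n\to v^+$, and $\|\mu_nQ-\mu_n\|$ is at most $1/T$ or $1-\lambda$. Pass to a weakly convergent subsequence. By the Feller property its limit $\mu$ is invariant, and $\int\bar r\,d\mu=v^+$.

For the stationary chain and $f\in L^2(\mu)$, we have $\mathbb E(f(X_2)-f(X_1))^2=2\int f(f-Qf)\,d\mu$. Therefore

$$Qf=f\quad\Longrightarrow\quad f(X_t)=f(X_1)\ \text{ almost surely, for all }t. \tag{1}$$

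By Birkhoff's theorem and the strong law for the martingale differences $R_t-\bar r(X_t)$, the average reward converges to a random variable $Y$ of mean $v^+$. Now $J(X_t)$ is the conditional expectation of $Y$ given the history up to $X_t$, so it converges to $Y$. By (1) it is constant. ■

### 3.2. Structural Results for the Stationary Limit

The function $J$ need not be continuous, so being close to $\mu$ does not guarantee a good long-run reward. The next lemma repairs this by a change of policy that uses finitely much information. The last agent does not have to reveal anything.

**Lemma 2** *Let $F:\mathcal S\times\Sigma\to[0,1]$ be Borel, $d\ge1$ and $\epsilon>0$. There are $k\ge d$ and a map $\Psi:\Sigma\to\Sigma$ such that:*

*(a) $\Psi(g)$ depends only on $g|_k$, and its first $m-1$ components depend only on $(g^1,\dots,g^{m-1})|_k$;*

*(b) $\Psi(g)|_d=g|_d$;*

*(c) $\int F(s,\Psi(g))\,d\mu\ge\int F\,d\mu-\epsilon$.*

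**Proof** Let $(s,u,w)\sim\mu$, where $u=(g^1,\dots,g^{m-1})$ and $w=g^m$. The variables $s$ and $w|_j$ take finitely many values. By martingale convergence we can choose $j\ge d$, and then $k\ge j$, such that

$$\mathbb E\big\|\mathbb P(s\in\cdot\mid u,w)-\mathbb P(s\in\cdot\mid u,w|_j)\big\|\le\epsilon/2,$$

$$\mathbb E\big\|\mathbb P((s,w|_j)\in\cdot\mid u)-\mathbb P((s,w|_j)\in\cdot\mid u|_k)\big\|\le\epsilon/2.$$

Draw $u'$ from the conditional law of $u$ given $u|_k$. Then draw $w'$ from the conditional law of $w$ given $(u,w|_j)$, evaluated at $(u',w|_j)$. We use versions of these laws that always respect the given prefixes.

By the second inequality, the laws of $(s,u',w|_j)$ and $(s,u,w|_j)$ are within $\epsilon/2$. By the first, applying the second draw to $(s,u,w|_j)$ produces a law within $\epsilon/2$ of $\mu$. So the law of $(s,u',w')$ is within $\epsilon$ of $\mu$. Realize both draws with an independent seed, and fix a seed for which the mean of $F(s,u',w')$ is at least its average. Set $\Psi(g)=(u',w')$. ■

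The stationary policies may use the links all the time, leaving no room to arrange this change. Losses create that room. Let $Q_0$ be the kernel of a step in which every link is down. It is also Feller.

**Lemma 3** *Let $\rho<1$ and $d\ge1$. Then $\int Q_0^dJ\,d\mu=v^+$, and*

$$\Big\|\frac1L\sum_{t=0}^{L-1}\mu Q_0^dQ^t-\mu\Big\|\to0\qquad\text{as }L\to\infty.$$

**Proof** We have $Q\ge(1-\rho)^{|E|}Q_0$. Hence $\nu=\mu Q_0^d$ has a bounded density $h$ with respect to $\mu$, and (1) also holds along $d$ steps of $Q_0$ started from $\mu$. Thus $\int f\,d\nu=\int f\,d\mu$ whenever $Qf=f$. Taking $f=J$ gives the first claim.

The operator $Q$ is a contraction of $L^2(\mu)$, so it has the same fixed space as its adjoint $Q^*$. We have just shown that $h-1$ is orthogonal to this space. The density of $\nu Q^t$ is $(Q^*)^th$. By the mean ergodic theorem, the averages of these densities converge to 1 in $L^2(\mu)$. ■

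### 3.3. Existence of the Long-Run Value

**Theorem 4** *Suppose that $0<\rho<1$ and that at least $m-1$ agents can reach every agent along directed paths. Then every finite Dec-POMDP has a long-run value, for every alphabet and every price. In particular, for two agents one link in either direction suffices.*

**Proof** The agents first approach $\mu$. They then hold short windows, separated by long gaps, in which they play as though all links were down. By Lemma 3, each window starts close to $\mu$. During a window they use the freed links to check whether the prefixes of the first $m-1$ agents equal a prearranged label. A lossy link never reports a match falsely, so this check can be repeated as often as needed. At the first match they apply Lemma 2. See Appendix A.1. ■

**Theorem 5** *Consider any two-agent problem, with any links and any $\rho\in[0,1]$. Allow A1, once in the entire run and in a step of its choice, to send A2 a separate reliable signal. Then for every $\epsilon>0$ some policy has long-run reward at least $v^+-\epsilon$, where $v^+$ is that of the original problem.*

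**Proof** The signal announces the first match. See Appendix A.2. ■

## 4. The Finite-Memory Solution

The policy in Theorem 4 takes a small risk once, and may use unbounded memory afterwards. To forget, the agents must restart infinitely often. Any fixed risk of irreversible damage per restart would then be fatal. Exchanging all records avoids the risk, but at the full rate. We need restarts that are exactly safe and also cheap.

Fix a finite set $\Lambda\subset[0,1]$ of *levels*, and put $\Theta=\mathcal S\times\Lambda$. Extend the chain to $\Theta\times\Sigma$ by carrying the level along unchanged. The level is a hidden target for the reward and has no effect on the dynamics. Let $\beta$ be a number of bits that suffices for every agent to broadcast one record and one more bit.

Call $Z\subseteq\Theta$ *viable* if for every $\eta>0$ there is a finite-state team such that:

- for every $(s,\ell)\in Z$, started from $s$ it has reward at least $\ell-\eta$ and rate at most $\eta$;
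- started from any state, it has rate at most $\beta$.

The empty set is viable, and so is every subset of a viable set.

**Lemma 6** *Suppose that the reward is observed. Let $\mu'$ be an invariant law on $\Theta\times\Sigma$ under which, almost surely, the lower limit of the average reward is at least the level. Then there are a cylinder $U$ and a viable set $Z$ with $\mu'(\Theta\times U)=\mu'(Z\times U)>0$.*

**Proof** We find a cylinder over which the support of $\mu'$ is a product. The agents can recognize a visit to it with one bit each, and a visit certifies that the hidden pair lies in $Z$. Baire's theorem supplies policies that return to the cylinder whichever element of $Z$ is the true one. The agents guess that element, test the guess using the reward, follow a successful guess for a long time, and restart at a visit. See Appendix B.1. ■

**Theorem 7** *Consider any finite Dec-POMDP with observed reward, with any number of agents and any links. For every $\epsilon>0$ there is a finite-state team with reward at least $v^+-\epsilon$ and rate at most $\epsilon$.*

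**Proof** Lemma 6 implies that the stationary chain almost surely reaches a time at which the support of the pooled belief is viable. A bounded initial phase detects such a time with high probability. See Appendix B.2. ■

Consequently, at any finite price per side-channel bit, finite-state teams earn at least $v^+-\epsilon$ net of that price. The theorem covers all three generalizations of the matching problem in Section 5 of Kao et al.: two noisy observers, asymmetric kernels, and more than two states. The environment never has to announce the state.

## 5. Model Variations

### 5.1. Absent and Reliable Links

The following examples share two features of the matching problem: A1 observes the state, and both agents observe the reward.

**Theorem 8** *For every $\epsilon>0$, each of the following occurs in some two-agent problem with these features.*

*(a) There is no link, $\limsup v_T\ge1-\epsilon$, and $\liminf v_T\le\epsilon$.*

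*(b) There is a link from A1 to A2 with $\rho=1$, $c=0$ and any prescribed alphabet, $\limsup v_T\ge1-\epsilon$, and $\liminf v_T\le\frac{|\mathcal M|}{|\mathcal M|+1}+\epsilon$.*

*(c) There is no link and $v_T=1$ for all $T$, but every finite-state team that never uses the side channel has reward at most $\epsilon$.*

**Proof** The environment makes the agents store a growing queue, in which each agent's entries authenticate the other's. The queue dictates the rewards. In (b), the environment also keeps the link fully occupied. See Appendix C.1. ■

**Remark 9** *Part (a) extends to every network containing two agents neither of which can reach the other. Give them the two roles, and give the remaining agents trivial observations and actions. Once the up and down times of the links are fixed, whatever either of the two receives is a function of its own observations.*

### 5.2. Hidden Rewards

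**Theorem 10** *For every $\epsilon>0$ there is a two-agent problem without links, in which A1 observes one fair bit per step, such that $v_T\ge1-\epsilon$ for all $T$, while every finite-state team satisfies*

$$\text{reward}\le\text{rate}+\epsilon.$$

**Proof** A2 sees the bits of A1 through a binary symmetric channel and must count the errors modulo a prime. With unbounded memory, a slow channel built into the environment lets A2 correct its old mistakes. With finite memory, mistakes accumulate unless there are none, and counting without error takes almost one bit per step. See Appendix C.2. ■

## 6. Conclusions

An arbitrarily narrow and unreliable link makes the long-run problem of a two-agent team well posed. When the reward is observed, an arbitrarily small rate of reliable communication also allows finite memory, for any number of agents. This confirms the suggestion of Kao et al. well beyond the matching problem, and shows that the observed reward in their model is essential to it.

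The proofs give no bound on the waiting time or on the memory. No algorithm can approximate the value in this generality, since none can for POMDPs (Madani et al., 2003). We leave three cases open: lossy networks that lie between Theorem 4 and Remark 9, such as the chain $1\to2\to3$; links that corrupt messages rather than lose them; and Theorem 7 with a one-way side channel.

## References

D. S. Bernstein, C. Amato, E. A. Hansen, and S. Zilberstein. Policy iteration for decentralized control of Markov decision processes. *Journal of Artificial Intelligence Research*, 34, 2009.

D. Blackwell. Discrete dynamic programming. *Annals of Mathematical Statistics*, 33(2), 1962.

K. Chatterjee, R. Saona, and B. Ziliotto. Finite-memory strategies in POMDPs with long-run average objectives. *Mathematics of Operations Research*, 47(1), 2022.

P. Delsarte. Four fundamental parameters of a code and their combinatorial significance. *Information and Control*, 23(5), 1973.

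S. C. Draper, C. Chang, and A. Sahai. Lossless coding for distributed streaming sources. *IEEE Trans. on Information Theory*, 60(3), 2014.

U. Feige and A. Shamir. Multi-oracle interactive protocols with constant space verifiers. *Journal of Computer and System Sciences*, 44(2), 1992.

C. V. Goldman and S. Zilberstein. Decentralized control of cooperative systems: Categorization and complexity analysis. *Journal of Artificial Intelligence Research*, 22, 2004.

J. Y. Halpern and Y. Moses. Knowledge and common knowledge in a distributed environment. *Journal of the ACM*, 37(3), 1990.

P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. on Information Theory*, 56(1), 2010.

H. Kao, V. Subramanian, and C.-Y. Wei. Communication enabled multi-agent cooperative reinforcement learning using the common information approach. Manuscript.

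X. Liu, H. You, and K. Zhang. Principled learning-to-communicate with quasi-classical information structures. arXiv:2603.03664, 2026.

O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: A common information approach. *IEEE Trans. on Automatic Control*, 58(7), 2013.

R. Planchon, F. Chiariotti, F. Mason, A. Zanella, and D. Gündüz. On the optimality of implicit feedback in Markov decision processes over imperfect links. arXiv:2611.06365, 2026.

T. Rabin and M. Ben-Or. Verifiable secret sharing and multiparty protocols with honest majority. In *ACM Symposium on Theory of Computing*, 1989.

D. Rosenberg, E. Solan, and N. Vieille. Blackwell optimality in Markov decision processes with partial observation. *Annals of Statistics*, 30(4), 2002.

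S. Sudhakara, D. Kartik, R. Jain, and A. Nayyar. Optimal communication and control strategies in a multi-agent MDP problem. arXiv:2104.10923, 2021.

X. Venel and B. Ziliotto. Strong uniform value in gambling houses and partially observable Markov decision processes. *SIAM Journal on Control and Optimization*, 54(4), 2016.

H. S. Witsenhausen. The zero-error side information problem and chromatic numbers. *IEEE Trans. on Information Theory*, 22(5), 1976.

B. Ziliotto. Zero-sum repeated games: Counterexamples to the existence of the asymptotic value and the conjecture maxmin = lim $v_n$. *Annals of Probability*, 44(2), 2016.

## Appendix A. Proofs of the Existence Results

### A.1. Proof of Theorem 4

**Parameters.** Fix $\epsilon>0$, and number the agents so that $1,\dots,m-1$ can reach everybody. Choose a directed walk $i_0,\dots,i_{h'}$ and an index $h<h'$ such that $i_0,\dots,i_h$ includes agents $1,\dots,m-1$, and $i_h,\dots,i_{h'}$ includes all agents. Choose $d_0$ with $h'(1-\rho)^{d_0}\le\epsilon$, and put $d=h'd_0$.

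Apply Lemma 2 to $F=Q_0^dJ$, obtaining $k$ and $\Psi$. The function $\tilde F(s,g)=F(s,\Psi(g))$ depends only on $(s,g|_k)$, so it is continuous. By Lemma 3, $\int\tilde F\,d\mu\ge v^+-\epsilon$.

Let $D$ be the number of possible values of $(g^1,\dots,g^{m-1})|_k$, and choose $N$ with $(1-1/D)^N\le\epsilon$. By Lemma 3, choose $L$ so that the Feller kernel $\Gamma=\frac1L\sum_{t<L}Q_0^dQ^t$ satisfies $\|\mu\Gamma-\mu\|\le\epsilon/N$. Then $\|\mu\Gamma^j-\mu\|\le\epsilon$ for $j<N$. By weak convergence we can fix $n$ such that

$$\int\tilde F\,d(\mu_n\Gamma^j)\ge v^+-3\epsilon\qquad(0\le j<N). \tag{2}$$

**The reference run.** We use shared randomness for now. The agents follow the policy that defines $\mu_n$ until the random time $\tau$. They then play $N$ rounds. Each round is a *window* of $d$ steps followed by a *gap*, whose length is uniform on $\{0,\dots,L-1\}$.

In a gap the agents follow their continuation policies. In a window each agent withholds the messages that its policy prescribes, and it acts and updates its continuation policy as though it had received none. If $Y_j$ is the value of $X$ at the start of window $j$, then $Y_j\sim\mu_n\Gamma^{j-1}$.

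**The switch.** For each window draw an independent label, uniform on the $D$ possible values. An agent $i<m$ is *content* if its $k$-prefix at the start of the window equals its component of the label. Agent $m$ is always content. The window is a *hit* if all agents are content.

Split the window into $h'$ slots of $d_0$ steps, and pass a token along the walk as follows.

- Position 0 is *active* if $i_0$ is content.
- If position $l<h'$ is active, then $i_l$ sends a fixed message to $i_{l+1}$ in every step of slot $l+1$.
- Position $l+1$ is active if $i_{l+1}$ is content and receives at least one of these messages.

Nothing else is sent in the window. An agent that occupies an active position $l\ge h$ knows that the window is a hit. It therefore knows the $k$-prefixes of the first $m-1$ agents, and by Lemma 2(a) it can compute its component of $\Psi(g)$, where $Y_j=(s,g)$. At the end of the window it switches permanently to that component, continued after its window records with all messages treated as lost.

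**The reward.** Nobody switches before the first hit, so the actual run equals the reference run through the end of that window. The reference run depends neither on the labels nor on which links are up during windows. Given the reference run, the hits are independent and each has probability $1/D$. So the index of the first hit is independent of the reference run, and it is at most $N$ with probability at least $1-\epsilon$. Independently, the token completes its walk in that window with probability at least $1-\epsilon$, and then everybody switches.

By Lemma 2(b), the play during that window is exactly the play of $\Psi(g)$ with all links down. Hence the conditional long-run reward after a complete switch in window $j$ is $(Q_0^dJ)(s,\Psi(g))=\tilde F(Y_j)$. Rewards are nonnegative, so (2) gives a long-run reward of at least $v^+-5\epsilon$.

Finally, fix a realization of the shared randomness that does at least this well. Since $\epsilon$ is arbitrary, $v_\infty\ge v^+$. ■

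### A.2. Proof of Theorem 5

Repeat A.1 with $d=1$, $F=J$ and $\Gamma=Q$. The windows have one step, there are no gaps, and the links are used normally throughout. Since $\mu Q=\mu$, inequality (2) holds without Lemma 3. A1 sends its signal in the first window in which it is content, and both agents switch at the end of that step. ■

## Appendix B. Proofs of the Finite-Memory Results

### B.1. Proof of Lemma 6

**Step 1: a cylinder over which the support is a product.** Let $C$ be the support of $\mu'$. A chain started in $C$ stays in $C$. Indeed, let $x\in C$, let $x'$ be a successor of positive probability, and let $\phi\ge0$ be continuous with $\phi(x')>0$. Then $Q\phi$ is continuous and positive at $x$, so $\int\phi\,d\mu'=\int Q\phi\,d\mu'>0$.

Put $Z(g)=\{\theta:(\theta,g)\in C\}$. Since $C$ is closed and $\Theta$ is finite, $Z(g')\subseteq Z(g)$ for all $g'$ near $g$. Choose $g$ for which $Z=Z(g)$ is nonempty and of minimal size. On a small enough cylinder $U\ni g$, defined by a $k$-prefix, each $Z(g')$ is either empty or equal to $Z$. Thus

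$$C\cap(\Theta\times U)=Z\times U_0 \tag{3}$$

for a nonempty compact set $U_0$. In particular $\mu'(\Theta\times U)=\mu'(Z\times U)>0$. It remains to show that $Z$ is viable.

Call a step $t$ a *visit* if $g_t\in U$. Each agent can check its own part of this condition. By Birkhoff's theorem, from $\mu'$-almost every point of $\Theta\times U$, the frequency of visits almost surely converges to a positive limit.

**Step 2: policies that return under every hypothesis.** Call $(\theta,g)$ *recurrent* if, from it, almost surely there are infinitely many visits and $\theta_t\in Z$ at every visit. Every successor of positive probability of a recurrent point is recurrent. Let $f(g)$ be the set of $\theta$ for which $(\theta,g)$ is recurrent. We claim that

$$\{g\in U_0:f(g)\supseteq Z\}\ \text{ is dense in }U_0. \tag{4}$$

From any point of $Z\times U_0$ the chain stays in $C$, so by (3) we have $\theta_t\in Z$ at every visit. For $\theta\in Z$ and $j\ge1$, let $V_{\theta,j}$ be the set of $g\in U_0$ such that, from $(\theta,g)$, at least $j$ visits occur with probability greater than $1-1/j$.

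This set is open in $U_0$, because the probability is a supremum of finite-horizon probabilities, each continuous in $g$. It is dense, because it has full measure under the restriction of $\mu'$ to $\{\theta\}\times U$, and by (3) that restriction has support $\{\theta\}\times U_0$. By Baire's theorem the intersection of all the $V_{\theta,j}$ is dense, which proves (4).

**Step 3: recovery.** For each of the finitely many values of $f$, fix one joint policy with that value as its *representative*. Choose $L_0$ so that, for each representative $g$ and each $\theta\in f(g)$, a visit occurs within $L_0$ steps with probability at least $1/2$.

Suppose that the current point $(\theta,g)$ is recurrent and that all agents know $g$. To *recover*, they replace $g$ by the representative of $f(g)$ and follow it, broadcasting all records, until a visit occurs. After every $L_0$ steps without a visit they make this replacement again. The current point always remains recurrent. So recovery takes at most $2L_0$ steps in expectation, has a geometric tail, uses finite memory, and ends with $\theta\in Z$.

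**Step 4: tests.** Fix $\eta\in(0,1/2)$. Choose $N$ with $(1-1/|Z|)^N\le\eta/(2|Z|)$, and put $\eta'=\eta/(4|Z|N|\Lambda|)$.

For $\ell\in\Lambda$, let $G_\ell$ be the event that the lower limit of the average reward is at least $\ell$ and the frequency of visits converges to a positive limit. For each $\theta=(s,\ell)\in Z$ we have $\mu'(\{\theta\}\times U_0)>0$. So we can choose $g_\theta\in U_0$ such that $G_\ell$ holds almost surely from $(\theta,g_\theta)$.

Because the reward is observed, when $g_\theta$ is played each event $G_{\ell'}$ is determined by the infinite sequence of joint records. Such an event can be approximated by one that depends on finitely many records, simultaneously under finitely many laws. Hence there is an $n$ and, for each $(\theta,\ell')$, a *test* on the first $n$ joint records with the following property. From every start $(\theta',g_\theta)$ with $\theta'\in Z$, the test differs from the indicator of $G_{\ell'}$ with probability at most $\eta'$.

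Next choose $L\ge(N|\Lambda|+1)(n+2L_0)/\eta$ so large that, from each of these starts and for each $\ell'$, the probability that $G_{\ell'}$ holds but the following fails is at most $\eta'$:

$$\sum_{t\le L}R_t\ge(\ell'-\eta)L,\quad\text{and a visit occurs in }(L,(1+\eta)L]. \tag{5}$$

By (4), choose $\hat g_\theta\in U_0$ with $f(\hat g_\theta)\supseteq Z$ and with the same $(2L+k)$-prefix as $g_\theta$. For $2L$ steps the two policies produce the same records, rewards and visits.

**Step 5: a cycle.** A cycle starts with the hidden pair in $Z$. The agents go through the thresholds $\ell'\in\Lambda$ in decreasing order and make up to $N$ *trials* at each. In a trial they take a guess $\theta\in Z$, uniformly random for now. They play $\hat g_\theta$ for $n$ steps while broadcasting all records, and then apply the test for $(\theta,\ell')$.

- If the test fails, they recover and go to the next trial. If no trials remain, the cycle ends.
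- If the test passes, they continue through step $L$ without using the side channel. In each step of $(L,(1+\eta)L]$, each agent then broadcasts one bit to check for a visit. The cycle ends at the first visit. If there is none, they broadcast the missing records of this trial, recover, and end the cycle.

Whatever the guesses are, every trial starts at a recurrent point. So every trial and every cycle ends with the hidden pair in $Z$, and the agents can then erase their records.

Let $\ell$ be the true level. Call the cycle *good* if some trial passes its test and satisfies (5) with $\ell$ in place of $\ell'$. Couple each trial with an infinite run of the corresponding $g_\theta$. Except with probability $2N|\Lambda|\eta'$, every test that is used agrees with its event $G_{\ell'}$, and this event, when it holds, is accompanied by (5). In that case the cycle is good, unless all $N$ trials at threshold $\ell$ are made and all their guesses are wrong. Hence, from each start in $Z$,

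$$\mathbb P(\text{not good})\le2N|\Lambda|\eta'+(1-1/|Z|)^N\le\eta/|Z|.$$

Summing over the starts, we can fix one list of guesses for which this probability is at most $\eta$ from every start in $Z$. Repeating the cycle with that list defines a deterministic finite-state team.

**Step 6: accounting.** By the choice of $L$, tests and recoveries take at most $\eta L$ steps per cycle in expectation. Therefore, from any start in $Z$ of level $\ell$:

- the expected length of a cycle lies between $(1-\eta)L$ and $(1+2\eta)L$;
- its expected total reward is at least $(\ell-2\eta)L$;
- its expected number of bits is at most $4\beta\eta L$.

For the last bound, tests and recoveries account for $\beta\eta L$ bits, and the checks for a visit account for another $\beta\eta L$. The missing records take at most $2\beta L$ bits, and they are sent only if the cycle is not good.

The level never changes, and cycle lengths have uniformly geometric tails. By the strong law for martingale differences, the team has reward at least $\ell-4\eta$ and rate at most $8\beta\eta$. From any other start the procedure is still defined. It broadcasts each record at most once and at most one check bit per agent and step, so its rate is at most $\beta$. Since $\eta$ is arbitrary, $Z$ is viable. ■

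### B.2. Proof of Theorem 7

Let $\Lambda$ consist of the multiples of $\epsilon$ in $[0,1]$. Run the stationary chain with law $\mu$ over all times $t\in\mathbb Z$, and give it the level $\ell=\epsilon\lfloor J(X_0)/\epsilon\rfloor$. By Lemma 1, the extended chain $(\theta_t,g_t)$ is stationary, its limiting average reward is at least $\ell$, and $\mathbb E\ell\ge v^+-\epsilon$.

Let $\mathcal G_t=\sigma(g_u:u\le t)$, and let $Z_t$ be the support of $\mathbb P(\theta_t\in\cdot\mid\mathcal G_t)$. The sequence $(Z_t)$ is stationary, and $\theta_t\in Z_t$ almost surely.

**Some $Z_t$ is viable.** Let $B$ be the event that no $Z_t$ with $t\in\mathbb Z$ is viable. It is shift-invariant. By Poincaré recurrence, it differs by a null set from the event that no $Z_t$ with $t\le0$ is viable, which belongs to $\mathcal G_0$.

Suppose that $\mathbb P(B)>0$, and let $\mu'$ be the law of $(\theta_0,g_0)$ given $B$. The law of $(\theta_1,g_1)$ given $B$ is $\mu'$ by shift invariance, and it is $\mu'Q$ by the Markov property. So $\mu'$ is invariant. It is absolutely continuous with respect to the unconditioned law, so it satisfies the hypothesis of Lemma 6.

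Take $U$ and $Z$ from that lemma. The event $B\cap\{g_0\in U\}$ has positive probability and belongs to $\mathcal G_0$ up to a null set. On it $\theta_0\in Z$ almost surely, and hence $Z_0\subseteq Z$. Then $Z_0$ is viable, a contradiction. So $\mathbb P(B)=0$, and by recurrence some $Z_t$ with $t\ge1$ is viable almost surely.

**A bounded stopping rule.** Choose $N$ such that one of $Z_1,\dots,Z_N$ is viable with probability at least $1-\epsilon$. For large $k$, each of these $Z_t$ equals, except with probability $\epsilon/N$, a function $\hat Z_t$ of the $k$-prefixes of $g_{-k},\dots,g_t$. Stop at the first $t\in\{1,\dots,N\}$ for which $\hat Z_t$ is viable, and call that set $\hat Z$. If there is no such $t$, stop at $N$ with $\hat Z=\emptyset$. The hidden pair at the stopping time lies in $\hat Z$ with probability at least $1-2\epsilon$.

Let $s$ be the state at the stopping time, and let $V=\max\{\ell':(s,\ell')\in\hat Z\}$. If there is no such $\ell'$, declare a *miss* and put $V=0$. Then $\mathbb P(\text{miss})\le2\epsilon$ and $\mathbb EV\ge v^+-3\epsilon$.

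Both quantities are expectations of continuous functions of the finite stretch $X_{-k},\dots,X_N$. Start this stretch from $\mu_n$ instead of $\mu$. By the Feller property, for large $n$ we get $\mathbb P(\text{miss})\le3\epsilon$ and $\mathbb EV\ge v^+-4\epsilon$.

By Markov's inequality, the values of the starting time $\tau$ for which a miss has probability above $\sqrt\epsilon$ carry mass at most $3\sqrt\epsilon$. So some fixed starting time gives

$$\mathbb P(\text{miss})\le\sqrt\epsilon,\qquad\mathbb EV\ge v^+-4\epsilon-3\sqrt\epsilon.$$

**The team.** The agents follow the policy that defines $\mu_n$, broadcast all records, and apply the stopping rule from this starting time. This phase has bounded length. They then hand over to the team that the viability of $\hat Z$ provides for $\eta=\epsilon$. The result is finite-state, with reward at least $v^+-5\epsilon-3\sqrt\epsilon$ and rate at most $\epsilon+\beta\sqrt\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows. ■

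## Appendix C. Proofs for the Model Variations

### C.1. Proof of Theorem 8

Fix an integer $N\ge2$ and a prime $q$ with $1/N+5/q\le\epsilon$. We work over $\mathbb F_q$. A *cubic* is a polynomial $\phi(y)=e+xy+ay^2+by^3$ with $x\in\{0,1\}$. Its *bit* is $x$ and its *point* is $(a,b)$. A *quadratic* is a polynomial $\psi(y)=f+uy+wy^2$, and its point is $(u,w)$.

**The problem.** There is an absorbing dead state with reward 0, which both agents observe. A live state consists of a bit $z$, which is the reward, a *head* point, a *tail* point, and a list of $N$ cubics. These cubics have bit $1-z$, and their other coefficients are freshly uniform. Initially $z=0$, and the head and tail are the same uniform point.

A1 observes the state. A2 observes $z$ and one quadratic for each cubic $\phi$ in the list. The point of this quadratic is $(u,\phi(u))$ for a fresh uniform $u$. Its constant term makes its graph pass through the point of the preceding cubic, or through the tail in the case of the first cubic.

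A1 submits a cubic and A2 submits a quadratic. The state stays alive exactly when both of these tests pass:

1. the graph of the submitted quadratic contains the head;
2. the graph of the submitted cubic contains the point of the submitted quadratic.

In that case $z$ and the head become the bit and the point of the submitted cubic. The tail becomes the point of the last cubic in the list, and a new list is drawn.

**The honest run.** Number the polynomials $\phi_n,\psi_n$ in order of creation, and let $(a_0,b_0)$ be the initial point. In the honest run the agents submit $\phi_t$ and $\psi_t$ at step $t$. The head is then $(a_{t-1},b_{t-1})$, both tests pass, and $z_{t+1}=1-z_{\lceil t/N\rceil}$. So the rewards form runs of lengths $1,N,N^2,\dots$, alternately of zeros and ones. Their averages $\bar z_T$ have upper limit at least $1-1/N$ and lower limit at most $1/N$.

In this run, the entire view of A1 is a function of the sequences $(a,b,e)$, so it is independent of $(u_n)$. The entire view of A2 is a function of $(f,u,w)$, and we check that it is independent of $(a_n)$. Given $(a,b,u)$, the values $w_n=\phi_n(u_n)$ are independent and uniform because of the $e_n$. Given $(a,u,w)$, the values $f_n=b_{n-1}-u_na_{n-1}-w_na_{n-1}^2$ are then independent and uniform because of the $b_{n-1}$.

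**Part (a).** Fix any policy, and feed it the observations of the honest run. Let $\tau_i$ be the first step at which the submission of agent $i$ is not the honest one. This time and this submission are functions of that agent's view.

Two distinct quadratics agree at no more than two arguments. So the probability that $\tau_2<\infty$ and the false quadratic agrees with $\psi_{\tau_2}$ at $a_{\tau_2-1}$ is at most $2/q$. Likewise, the probability that $\tau_1<\infty$ and the false cubic agrees with $\phi_{\tau_1}$ at $u_{\tau_1}$ is at most $3/q$.

The actual run equals the honest run up to step $\min(\tau_1,\tau_2)$. Outside these two events, the state dies at that step if it is finite: test 1 fails if $\tau_2\le\tau_1$, and test 2 fails otherwise. Hence $\bar z_T\le v_T\le\bar z_T+5/q$.

**Part (b).** Add to each live state a fresh uniform symbol $\xi_t\in\mathcal M\cup\{\text{silence}\}$, which A2 does not observe. A2 must also guess $\xi_t$, and a wrong guess kills the state. A1 can transmit $\xi_t$, so still $v_T\ge\bar z_T$.

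Fix any policy. At each step, the policy of A2 maps the possible signals on the link to guesses. Feed A2 the honest observations and, as long as this map is a bijection, the unique signal that makes its guess correct. Any other signal would kill the state. Let $\tau_3$ be the first step at which the map is not a bijection.

The view of A2 is a function of $(f,u,w,\xi)$, and that of A1 is a function of $(a,b,e,\xi)$. So the bounds $2/q$ and $3/q$ still hold for deviations before $\tau_3$. The event $\{\tau_3=t\}$ and the map at step $t$ do not depend on $\xi_t$. Hence the probability that $\tau_3<\infty$ and $\xi_{\tau_3}$ lies in the range of the map is at most $|\mathcal M|/(|\mathcal M|+1)$. Outside these three events the actual run is honest until it dies, which gives

$$v_T\le\bar z_T+\frac5q+\frac{|\mathcal M|}{|\mathcal M|+1}.$$

**Part (c).** Take the problem of part (a), but with reward 1 in every live state. Then $v_T=1$. In the honest run, the coefficients $e_{t+1},\dots,e_{2t}$ have been shown by step $t$, and they are independent of all later states. If A1 has $M$ memory states, it therefore reproduces all of them with probability at most $Mq^{-t}$. Hence $\tau_1<\infty$ almost surely, and the state dies with probability at least $1-5/q$. ■

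### C.2. Proof of Theorem 10

**The problem.** The parameters are an odd prime $q$, integers $b,n\ge2$, and $p>0$ with $(1+\sqrt p)^{2n}\le2$. A1 observes independent fair bits $x_t$. A2 observes $y_t=x_t\oplus e_t$, where the $e_t$ are independent Bernoulli($p$) bits. The state contains the hidden counter $K_t=\sum_{u\le t}e_u\bmod q$, and the reward is 1 if A2 guesses $K_t$. Once every $n$ steps, the action of A1 is a $b$-bit *word*, which is copied into the state and shown to A2 in the next step. We write $|e|$ for Hamming weight.

**Unbounded memory.** At step $kn$, let A1 choose the word $h_k(x_{1:kn})$, where the $h_k$ are shared, independent, uniformly random functions. A2 finds a pattern $\hat e$ of least weight such that $y_{1:kn}\oplus\hat e$ is consistent with all $k$ words. It guesses $|\hat e|\bmod q$ for the next $n$ steps, and it guesses 0 before the first word.

Suppose that $\hat e$ first differs from $e$ in the $d$-th most recent group of $n$ steps. Then on the last $dn$ coordinates it has no greater weight than $e$. The expected number of such candidates is at most

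$$\sum_{e,e'\in\{0,1\}^{dn}}p^{|e|}\,p^{(|e'|-|e|)/2}=(1+\sqrt p)^{2dn}\le2^d,$$

and each is consistent with the words with probability $2^{-bd}$. Summing over $d$ gives $\mathbb P(\hat e\ne e_{1:kn})\le2^{2-b}$. A new error occurs in the next $n$ steps with probability at most $np$. Therefore

$$v_T\ge1-2^{2-b}-np\qquad\text{for all }T. \tag{6}$$

**Finite memory.** Fix a finite-state team, and split time into blocks of length $L$, a multiple of $n$. For one block we use the following notation:

- $K$ and $K'$ are the counter before and after it;
- $W$ and $W'$, taking values in a finite set $\mathcal W$, consist of both memories and the pending word before and after it;
- $x,y\in\{0,1\}^L$ are its observations, and $e=x\oplus y$;
- $\Pi$ is its transcript, including the words.

Put $\kappa=1-p-h_2(1/q)$, where $h_2$ is the binary entropy, and assume that $\kappa>0$. The following are continuous functions of the law of $(K,W)$:

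$$\delta=H(K'\mid W')-H(K\mid W),$$

$$\Phi=\mathbb E[\text{total reward of the block}]-\frac Lq-\frac{H(\Pi\mid W)+\log_2|\mathcal W|}{\kappa}.$$

Since $H(K\mid W)=H(K'\mid W,x,y)$ and $W'$ is a function of $(W,x,y)$, we have $\delta=I(K';W,x,y\mid W')\ge0$.

*Claim: if $\delta=0$, then $\Phi\le0$.* It suffices to prove the inequality conditionally on each value $W=w$ of positive probability. If $K$ is then uniform, every guess in the block is right with probability $1/q$, and we are done.

Otherwise the $q$ shifts of the conditional law of $K$ are distinct, because $q$ is prime. Every pair $(x,y)$ has positive probability. As $\delta=0$, the law of $K'$ given $W'$ equals the law of $K$ given $w$, shifted by $|x\oplus y|$. So, given $w$, the value of $W'$ determines $|x\oplus y|\bmod q$ without error.

The pairs $(x,y)$ that yield a given $(\Pi,W')$ form a product set, since each agent's behavior depends only on its own observations and the transcript. Fix also $e$ and the restriction of $x$ to the support of $e$, and let $D$ be the set of remaining possibilities for $x$. For $x,x'\in D$, the pairs $(x,x\oplus e)$ and $(x,x'\oplus e)$ both lie in the product set. Their Hamming distances are $|e|$ and $|e|+|x\oplus x'|$. Hence all distances within $D$ are divisible by $q$.

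We now apply the bound of Delsarte (1973), whose proof is short. For $x\in D$, the polynomial $x'\mapsto\prod_{1\le j\le L/q}(|x\oplus x'|-jq)$ has degree at most $L/q$. It vanishes on $D\setminus\{x\}$ and not at $x$. These polynomials are linearly independent on the cube, so

$$|D|\le\sum_{j\le L/q}\binom Lj\le2^{Lh_2(1/q)}.$$

Conditionally on $w$, it follows that

$$L=H(x\mid e)\le H(\Pi)+\log_2|\mathcal W|+\mathbb E|e|+Lh_2(1/q).$$

Thus $H(\Pi)+\log_2|\mathcal W|\ge\kappa L$. The total reward of the block is at most $L$, which proves the claim.

The values of $\delta$ for successive blocks telescope to at most $\log_2q$, so they tend to 0. By the claim and compactness, the values of $\Phi$ have upper limit at most 0.

Given $W$, the transcript $\Pi$ is independent of the earlier transcripts. So the sum of $H(\Pi\mid W)$ over the blocks is at most the entropy of the whole transcript. Over $T$ steps, that entropy is at most the expected number of side-channel bits plus $bT/n$. Averaging over the blocks and then letting $L\to\infty$, we obtain

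$$\text{reward}\le\frac1q+\frac{\text{rate}+b/n}{\kappa}. \tag{7}$$

Choose $q$ and $b$ large, then $n$ large compared with $b$, and then $p$ small. Then (6) gives $v_T\ge1-\epsilon$, and (7) gives reward $\le$ rate $+\,\epsilon$ whenever the rate is at most 1. For larger rates the inequality is trivial. ■
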